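# Sharp Limits on the Stability of Blind Compressed Sensing Using Sparsifying Transforms, with Application to MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transform-blind compressed sensing, as formulated by Ravishankar and Bresler, estimates an image together with a square transform that sparsifies its overlapping patches. Their theory shows that an exactly sparse image is a global minimizer when the data are noiseless. In this work, we determine how far this guarantee extends to noisy Fourier data. Suppose the image has $p$ pixels, each patch has $n$ pixels, there are $s$ nonzero transform coefficients in total, and $m$ samples are acquired. For fixed patch size and undersampling factor, we prove that every sampling pattern and every decoder amplify worst-case noise by a power of $p$ once $s$ exceeds $m$ by a constant factor. For growing patches, we find the exact exponent. If $p/m>1$ and $s/(nm)\le 1/2$ are fixed and $\log^2p\ll n\le p^{o(1)}$, then the least possible amplification is
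$$p^{(1+o(1))\sqrt{s/(2m)}}.$$
The global minimizer of the unitary transform formulation attains it from random off-grid samples. Revealing the transform after the scan does not lower the exponent. Revealing it before the scan reduces the exponent to $o(\sqrt{s/m})$.

## 1. Introduction

Learning a sparse image model from the undersampled data themselves is an established approach to magnetic resonance imaging (MRI) [16, 18]. The samples must then be chosen before the model is known. In this work, we measure the resulting loss of stability. We first recall the relevant results on sparse models, compressed sensing, and blind compressed sensing, and then describe our contributions.

### 1.1. Sparse Models

The transform model [15] requires the $n$-pixel patches of an image to become sparse when multiplied by a matrix $W$. When all overlapping patches are used, the rows of $W$ act as a bank of $n$ filters [13]. For fixed $W$, this is a cosparse analysis model [12]. The representation is $n$-fold redundant, so $s$ nonzero coefficients suggest about $s/n$ degrees of freedom.

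### 1.2. Compressed Sensing

Random Fourier samples stably determine all $K$-sparse vectors in $\mathbb C^p$ when their number is of order $K\log^2K\log p$ [7]. Krahmer, Needell, and Ward [9] treated known redundant frames. Their sample bound is the sparsity multiplied by coherence, localization, and logarithmic factors. Spectrum-blind sampling [4] approaches Landau's minimum rate [10] without knowledge of the support.

The closest lower bound is due to Giryes, Plan, and Vershynin [5], who showed that degrees of freedom do not govern stability in the analysis model. For finite differences, their packing argument forces noise amplification $\exp(cp/m)$ for any $m$ normalized linear measurements. At a fixed undersampling factor $p/m$, this bound is a constant.

### 1.3. Blind Compressed Sensing

Uniqueness in blind compressed sensing (BCS) has been studied for collections of signals that are measured separately [1, 6, 17]. Ravishankar and Bresler [16] considered the overlapping patches of a single image and an unknown square transform. They proved that their algorithms converge to the set of critical points. They also showed that, without noise, an exactly sparse image is among the global minimizers. They left uniqueness open and gave no error bound for noisy data.

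### 1.4. Contributions

#### 1.4.1. Highlights

We prove a lower bound on noise amplification that holds for all Fourier sampling patterns and all decoders. The difficult images are exactly sparse, and their distribution does not depend on the pattern.

We then bound the reconstruction error of every feasible point of the formulation in [16] by its residuals. When the patch size grows, the two bounds have the same exponent to leading order. Thus the global minimizer is asymptotically optimal, and yet its amplification is superpolynomial.

Finally, we show that for every unitary transform, a pattern designed for that transform has an exponent of smaller order. The loss therefore comes from acquiring the data blindly.

#### 1.4.2. Magnetic Resonance Imaging Application

The lower bound covers Cartesian, radial, spiral, and variable density sampling in the single-coil model. The main experiments in [16] use $n=36$ and $s=0.055\,np$. With these settings, our bound grows as $p^{3/2}$ for four or five fold undersampling, and as $p^2$ for seven fold undersampling.

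These statements are asymptotic, and our constants are too large to give information at $512\times512$ pixels. They show that a stability guarantee independent of image size needs assumptions beyond transform sparsity.

### 1.5. Organization

Section 2 defines the reconstruction problem and its noise amplification. Section 3 constructs the difficult images and derives two properties of patch filters. Section 4 states the stability results, and Section 5 concludes. The proofs of the stability results are in the Appendix.

## 2. Problem Formulations

### 2.1. Sparsifying Transform-based Blind Compressed Sensing

Write $[L]=\{0,\dots,L-1\}$. An image $x$ is a complex array on $[M]^2$, extended by zero to $\mathbb Z^2$, and $p=M^2$. Patches have size $q\times q$, and $n=q^2$. As in [16], the columns of $X\in\mathbb C^{n\times p}$ are all the patches of $x$, including those that wrap around. Likewise, $X'$ is the patch matrix of $x'$. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_0$ counts nonzero entries.

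For $\omega\in\mathbb T^2=(\mathbb R/\mathbb Z)^2$, let $\chi_\omega(j)=e^{2\pi \mathrm i\,j\cdot\omega}$ and $\hat x(\omega)=\sum_jx(j)\overline{\chi_\omega(j)}$. A sampling pattern $\Omega$ is a list of at most $m$ points of $\mathbb T^2$. The data are
$$y=Ax+\eta,\qquad Ax=\big(p^{-1/2}\hat x(\omega)\big)_{\omega\in\Omega},$$
where $\eta$ is the noise. For fixed $\nu,C>0$, the unitary formulation in [16] is
$$\text{(P2)}\qquad\min_{x',W',B'}\ \nu\|Ax'-y\|^2+\|W'X'-B'\|_F^2\quad\text{s.t.}\quad W'^HW'=I,\ \ \|B'\|_0\le s,\ \ \|x'\|\le C.$$
Problem (P1) of [16] replaces the unitary constraint with a penalty that keeps $W'$ invertible. The images that fit a unitary transform $W$ exactly form the set
$$\Sigma_s(W)=\{x:\ \|x\|\le C,\ \|WX\|_0\le s\}.$$

### 2.2. Noise Amplification

**Definition 1.** A *scheme* consists of a probability distribution on patterns and a measurable decoder that maps $(\Omega,y)$ to an image $x^\sharp$. It has *amplification at most* $\kappa$ if, for every unitary $W$ and every $x\in\Sigma_s(W)$, with probability at least $1-1/p$ over $\Omega$,
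$$\|x^\sharp-x\|\le\kappa\|\eta\|\quad\text{for all }\eta. \tag{1}$$

Deterministic patterns are included. We take the infimum of $\kappa$ under three assumptions about $W$.

- For $\kappa_{\rm blind}$, neither the pattern nor the decoder may depend on $W$. This is the BCS setting.
- For $\kappa_{\rm late}$, only the decoder may depend on $W$.
- For $\kappa_{\rm early}$, both may depend on $W$.

Clearly $\kappa_{\rm early}\le\kappa_{\rm late}\le\kappa_{\rm blind}$.

Our bounds involve the number
$$h(k)=\#\{a\in[q]^2:\ a_1+a_2<k\},\qquad 1\le k\le 2q-1.$$
It equals $k(k+1)/2$ for $k\le q$, and $n-(2q-k)(2q-k-1)/2$ for $k\ge q$. It is also the dimension of the polynomials of total degree less than $k$, restricted to $[q]^2$. To see this, reduce the powers of each variable $a_i$ modulo $\prod_{r\in[q]}(a_i-r)$.

## 3. Constructions and Properties

### 3.1. Modulated Piecewise Polynomial Images

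If $\hat u$ vanishes on $\Omega$, then so does the Fourier transform of every convolution with $u$. We will convolve with a smooth modulated bump, and then replace the bump by a piecewise polynomial to obtain exact sparsity.

Fix $\epsilon\in(0,1)$ and $k$, and set
$$\delta=\epsilon/20,\qquad L_0=\lceil(1+\delta)\sqrt m\rceil,\qquad \ell=\lceil\delta\sqrt m\rceil,\qquad t=\lceil nq/\delta\rceil.$$
Assume that
$$3+3t\le\delta\sqrt m\qquad\text{and}\qquad(1+\epsilon)m\le p. \tag{2}$$
Define a $C^k$ function on $\mathbb R^2$ by
$$\phi(j)=\cos^{2k}\Big(\frac{\pi j_1}{2\ell}\Big)\cos^{2k}\Big(\frac{\pi j_2}{2\ell}\Big)\quad\text{on }[-\ell,\ell]^2,$$
with $\phi=0$ elsewhere. Norms of $\phi$ refer to its restriction to $\mathbb Z^2$.

Tile $\mathbb Z^2$ by $t\times t$ cells. For $a\in\mathbb Z^2$, let $\phi_a$ equal, on each cell, the Taylor polynomial of degree $k-1$ of $\phi(\cdot-a)$ at the center of that cell. Let $S_0=(\ell+t,\ell+t)+[L_0]^2$. For $u\in\mathbb C^{S_0}$ and $\theta\in\mathbb T^2$, define
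$$g_\theta(u)=\sum_{a\in S_0}u(a)\chi_\theta(\cdot-a)\,\phi(\cdot-a),\qquad x_\theta(u)=\sum_{a\in S_0}u(a)\chi_\theta(\cdot-a)\,\phi_a.$$

**Proposition 1.** *Assume (2).*

*(a) For every $a$, we have $\|\phi_a-\phi(\cdot-a)\|\le\xi\|\phi\|$, where $\xi=5(35t/\ell)^k$.*

*(b) Both $g_\theta(u)$ and $x_\theta(u)$ are supported in $[M]^2$. There is a unitary $W_\theta$, independent of $u$, for which the patch matrix $X$ of $x_\theta(u)$ satisfies $\|W_\theta X\|_0\le(1+\epsilon)h(k)m$.*

*Proof.* (a) On its support, each cosine power is an average of exponentials with angular frequencies of modulus at most $\pi k/\ell$. Hence the partial derivatives of $\phi$ of order $k$ are bounded by $(\pi k/\ell)^k$. The Taylor error is therefore at most $(\pi kt/\ell)^k/k!\le(e\pi t/\ell)^k$. It vanishes outside a square with $(2\ell+2t+1)^2\le(5\ell)^2$ lattice points.

On the other hand, $\phi\ge4^{-k}$ on $[-\ell/2,\ell/2]^2$, which contains at least $\ell^2$ lattice points. Thus $\|\phi\|\ge4^{-k}\ell$, and (a) follows from $4e\pi<35$.

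(b) Let $L=L_0+2\ell+2t+q$. By (2), $L\le(1+4\delta)\sqrt m\le M$. Both arrays are supported in $[L-q]^2$. Consequently, the nonzero wrap-around patches are exactly the nonzero patches of the zero-extended array. Their corners lie in an $L\times L$ square.

Choose a unitary $W_0$ that maps the polynomials of degree less than $k$ on $[q]^2$ into the first $h(k)$ coordinates. Set $W_\theta=W_0\,\mathrm{diag}(\overline{\chi_\theta(a)})_{a\in[q]^2}$. A patch of $x_\theta(u)$ inside one cell is $\chi_\theta$ times such a polynomial, so it has at most $h(k)$ nonzero coefficients.

Among $L$ consecutive positions in either coordinate, at most $2qL/t$ give a patch that crosses a cell boundary. The crossing patches thus contribute at most $4nqL^2/t\le4\delta L^2$ coefficients. The total is at most $(1+4\delta)^3h(k)m\le(1+\epsilon)h(k)m$. ∎

### 3.2. Properties of Patch Filters

Regard $w\in\mathbb C^n$ as an array on $[q]^2$, and define
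$$(T_wx)(j)=\sum_aw(a)x(j+a)\quad(j\in\mathbb Z^2),\qquad H_w(\omega)=\sum_aw(a)\chi_\omega(a).$$
Then $\widehat{T_wx}=H_w\hat x$ and $|H_w|\le\sqrt n\|w\|$.

The array $T_wx$ is supported in $\{1-q,\dots,M-1\}^2$. If $w$ is a row of $W$, then $T_wx$ agrees with the corresponding row of $WX$ on the *interior* positions $[M-q+1]^2$. The remaining $4M(q-1)$ positions form the *border*.

The next proposition is a discrete version of a classical inequality for differential operators acting on compactly supported functions [8].

**Proposition 2.** *Suppose $\|v\|=1$ and $v(a)=0$ whenever $a_1+a_2\ge k$. Then every image $z$ satisfies*
$$\|z\|\le e^4(2kM)^{k-1}\|T_vz\|.$$

*Proof.* Reverse $z$ and identify arrays with polynomials in two variables. Then $\|T_vz\|$ becomes $\|vz\|$, the $L^2$ norm of a product on the unit torus.

First consider one variable. Suppose $g$ has degree at most $2M$ and $g(\zeta)=0$. The $j$th coefficient of $g(Z)/(Z-\zeta)$ is
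$$\sum_{i>j}g_i\zeta^{i-j-1}=-\sum_{i\le j}g_i\zeta^{i-j-1}.$$
Use the first expression if $|\zeta|\le1$, and the second otherwise. The triangle inequality gives $\|g/(Z-\zeta)\|\le2M\|g\|$. Since $v'z$ is the sum of $vz/(Z-\zeta)$ over the roots $\zeta$ of $v$, we get $\|v'z\|\le2kM\|vz\|$.

In two variables, apply this bound with one variable fixed, and integrate its square over that variable. Repeating gives $\|(\partial^\alpha v)z\|\le(2kM)^{|\alpha|}\|vz\|$ for each multi-index $\alpha$. At every point $Z$ of the unit torus, Taylor's formula yields
$$1\le\max|v|\le\sum_{|\alpha|<k}\frac{2^{|\alpha|}}{\alpha!}\,|\partial^\alpha v(Z)|.$$
Multiply by $|z(Z)|$, take $L^2$ norms, and use $\sum_\alpha2^{|\alpha|}/\alpha!=e^4$. ∎

**Proposition 3.** *If $\|w\|=1$ and $0<\rho\le1/2$, then $|H_w|\ge q^{-1}(\rho/3)^{2q}$ outside a subset of $\mathbb T^2$ of measure at most $2q\rho$.*

*Proof.* Let $P(Z)=c\prod_i(Z-\zeta_i)$ have degree less than $q$. Its coefficients are bounded by $|c|\prod_i(1+|\zeta_i|)$. If $|Z|=1$ and $|Z-\zeta_i|\ge\rho$, then $1+|\zeta_i|\le(3/\rho)|Z-\zeta_i|$. Hence $|P|$ is at least $(\rho/3)^q$ times the modulus of any coefficient, outside a set of normalized measure $q\rho$ on the circle. Some entry of $w$ has modulus at least $1/q$. Apply the univariate bound in each variable in turn. ∎

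## 4. Stability Results

### 4.1. Preliminaries

The upper bounds use the following sampling inequality. Its sample count has no logarithmic overhead, which is necessary for an exact exponent. The subspace $U$ will contain the responses of the true image to all filters.

**Proposition 4.** *For $\epsilon\in(0,1)$ and $R\ge1$, there is a constant $c_0$ with the following property. Let $p\ge c_0n$ and $p/R\le m\le p$. Consider arrays supported in a fixed square of side $2M$, and fix a subspace $U$ of them with $\dim U\le n$. Let $\Omega$ consist of $m$ independent uniform points of $\mathbb T^2$. Then, with probability at least $1-1/p$, every $z=u+b$ with $u\in U$ and $\|b\|_0\le(1-\epsilon)m$ satisfies*
$$\|\hat z\|_\infty\le\Gamma_0\max_{\omega\in\Omega}|\hat z(\omega)|,\qquad\Gamma_0=\exp\big(c_0(\sqrt n+\log^2p)\big).$$

### 4.2. Main Results

We begin with the lower bound. Throughout, $1\le k\le2q-1$.

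**Theorem 1.** *For each $\epsilon\in(0,1)$ there is a constant $c_1$ such that, if $c_1n^3\le m\le p/(1+\epsilon)$ and $s\ge(1+\epsilon)h(k)m$, then*
$$\kappa_{\rm blind}\ \ge\ \kappa_{\rm late}\ \ge\ \Big(\frac{m}{c_1n^3}\Big)^{k/2}.$$

For fixed patch size and undersampling factor, Theorem 1 gains a factor of order $\sqrt p$ each time $s/m$ passes one of the values $h(k)=1,3,6,10,\dots$. The same values appear in the upper bound.

**Theorem 2.** *For $\epsilon\in(0,1)$ and $R\ge1$, there is a constant $c_2$ with the following property. Let $p\ge c_2n$, $p/R\le m\le p$, and $s\le(1-\epsilon)h(k)m$. Fix any image $x$, and let $\Omega$ consist of $m$ independent uniform points. Then, with probability at least $1-1/p$,*
$$\|x'-x\|\le\Gamma\,(2kM)^{k-1}\,\|W'^{-1}\|\,\Big(\|W'\|\,\|A(x'-x)\|+\|W'X'-B'\|_F\Big) \tag{3}$$
*for all images $x'$, all invertible $W'$, and all $B'$ with $\|B'\|_0\le s$. Here $\Gamma=\exp(c_2(\sqrt n+\log^2p))$.*

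Inequality (3) does not require optimality. It applies to every feasible iterate of an algorithm for (P1) or (P2). For global minimizers it has the following consequence.

**Corollary 1.** *In the setting of Theorem 2, suppose $x\in\Sigma_s(W)$ for some unitary $W$. Then, with probability at least $1-1/p$, every global minimizer of (P2) satisfies (1) with $\kappa=(2+\sqrt\nu)\,\Gamma\,(2kM)^{k-1}$.*

Taking $k=2q-1$ and $\eta=0$ shows that slightly more than $s/n$ samples determine the image in this setting. By Theorem 1, bounded amplification needs about $n$ times as many.

The next theorem concerns patterns designed for the transform.

**Theorem 3.** *For $\epsilon\in(0,1)$ and $R\ge1$, there is a constant $c_3$ such that, if $p\ge c_3n$, $p/R\le m\le p$, and $s\le(1-\epsilon)nm$, then*
$$\kappa_{\rm early}\le\exp\big(c_3(\sqrt n\log(2n)+\log^2p)\big).$$

Together, the three theorems identify the exponent and its source. Define
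$$\psi(t)=\sqrt{t/2}\quad(0<t\le\tfrac12),\qquad\psi(t)=1-\sqrt{(1-t)/2}\quad(\tfrac12\le t<1).$$

**Corollary 2.** *Fix $R>1$ and $0<\sigma<1/R$, and let $m=\lceil p/R\rceil$ and $s=\lfloor\sigma np\rfloor$. Let $p\to\infty$ with $n/\log^2p\to\infty$ and $\log n/\log p\to0$. Then*
$$\kappa_{\rm blind}=p^{(\psi(\sigma R)+o(1))\sqrt n},\qquad\kappa_{\rm late}=p^{(\psi(\sigma R)+o(1))\sqrt n},\qquad\kappa_{\rm early}\le p^{o(\sqrt n)}.$$
*Problem (P2) with uniform random sampling attains the first rate. For $\sigma R\le1/2$, this rate is $p^{(1+o(1))\sqrt{s/(2m)}}$.*

The range of $\sigma$ is complete except for its endpoint. If $m<p$ and $s\ge n(m+1)$, then even $\kappa_{\rm early}$ is infinite (see Appendix A.1).

Off-grid samples are needed in Theorem 2. A Fourier mode on the Cartesian grid has a rank one patch matrix, so a small multiple of it fits the model whenever $s\ge p$. Such a mode is invisible to every Cartesian pattern that omits its frequency.

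## 5. Conclusions

We determined the optimal exponent of noise amplification in transform-blind compressed sensing from Fourier data, for growing patch sizes. No change of sampling pattern, regularizer, or algorithm improves on the global minimizer of (P2) at this level. Knowledge of the transform improves the exponent only when it is used to choose the samples.

For fixed patch size, the upper and lower bounds still differ by a factor $\exp(O(\log^2p))$. We do not know whether it can be removed. It also remains open whether the algorithms of [16] reach residuals small enough for (3) to give the optimal rate.

## Appendix A. Stability Proofs

### A.1. Proof of Theorem 1

We use the notation of Section 3.1. Condition (2) holds if $c_1$ is large. Consider a scheme with amplification at most $\kappa$ whose decoder is told the transform. We construct two random images with the same distribution and the same noisy data.

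Let $\theta$ be uniform on $\mathbb T^2$. Let $u\in\mathbb C^{S_0}$ have independent, identically distributed circular Gaussian entries. Take $\Omega$, $\theta$, and $u$ independent. Choose the variance so small that $\|x_\theta(u)\|>C$ with probability at most $1/p$.

Let $\Pi$ be the orthogonal projector onto $\{u\in\mathbb C^{S_0}:\hat u=0\text{ on }\Omega\}$. Its rank is at least $L_0^2-m\ge\delta L_0^2$. Put $u'=u-2\Pi u$. Since $I-2\Pi$ is unitary and depends only on $\Omega$, the triples $(\Omega,\theta,u)$ and $(\Omega,\theta,u')$ have the same law.

Write $g=g_\theta(u)$, $x=x_\theta(u)$, and $r=g-x$. Define $g',x',r'$ from $u'$ in the same way. For a random vector, let $\|\cdot\|_*=(\mathbb E\|\cdot\|^2)^{1/2}$, and set $Z=\|u\|_*\|\phi\|$.

**Lemma 1.** *We have $Ag=Ag'$, and*
$$\|g-g'\|_*\ge2\sqrt\delta\,Z,\qquad\|r\|_*\le\xi Z,\qquad\|Ar\|_*\le\xi Z,\qquad\mathbb E\|g\|^4\le2Z^4.$$

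*Proof.* The Fourier transform of $g-g'$ is $2\,\widehat{\Pi u}(\omega)\,\hat\phi(\omega-\theta)$, which vanishes on $\Omega$. Integrating its squared modulus over $\theta$ and $\omega$ gives $\|g-g'\|_*^2=4\|\Pi u\|_*^2\|\phi\|^2\ge4\delta Z^2$.

Let $r_a=\phi(\cdot-a)-\phi_a$. Independence of the entries of $u$ and Proposition 1(a) give
$$\|r\|_*^2=\sum_a\mathbb E|u(a)|^2\,\|r_a\|^2\le\xi^2Z^2.$$
For each fixed $\omega$, averaging over $\theta$ gives
$$\mathbb E|\hat r(\omega)|^2=\sum_a\mathbb E|u(a)|^2\;\mathbb E|\hat r_a(\omega-\theta)|^2=\|r\|_*^2.$$
Since $r$ is independent of $\Omega$, it follows that $\|Ar\|_*^2\le(m/p)\|r\|_*^2$.

Finally, given $\theta$, the vector $g$ is circular Gaussian with a covariance $K$ of trace $Z^2$. Its conditional fourth moment is $(\operatorname{tr}K)^2+\operatorname{tr}K^2\le2Z^4$. ∎

By Proposition 1(b), both $x$ and $x'$ satisfy the sparsity constraint for $W_\theta$. Let $F$ be the event that at least one of them has norm above $C$ or violates (1). The pair $(x,W_\theta)$ is independent of $\Omega$, and so is $(x',W_\theta)$. Hence $\mathbb P(F)\le4/p$.

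Give the decoder $W_\theta$ and the data
$$y=Ag=Ax+Ar=Ax'+Ar'.$$
Outside $F$, applying (1) twice gives $\|x-x'\|\le\kappa(\|Ar\|+\|Ar'\|)$. Moreover, Lemma 1 and the Cauchy–Schwarz inequality give $\|(g-g')1_F\|_*\le2Z(8/p)^{1/4}$. Since $g-g'=x-x'+r-r'$, we conclude that
$$2\sqrt\delta\,Z\le2(\kappa+1)\xi Z+2Z(8/p)^{1/4}.$$
Now $t/\ell\le2n^{3/2}/(\delta^2\sqrt m)$ and $p\ge c_1$. For $c_1$ large in terms of $\delta$ alone,
$$\kappa+1\ge\frac{\sqrt\delta}{2\xi}\ge\frac{\sqrt\delta}{10}\Big(\frac{\delta^2\sqrt m}{70\,n^{3/2}}\Big)^k\ge2\Big(\frac m{c_1n^3}\Big)^{k/2}.$$
The theorem follows because $m\ge c_1n^3$. ∎

The same reflection handles $s\ge n(m+1)$ with $m<p$ and $p>4$. Take $W=I$, and let $x$ be Gaussian with small variance on $m+1$ fixed pixels. Its reflection $x'$ satisfies $Ax'=Ax$ and $x'\ne x$ almost surely. This contradicts (1) at $\eta=0$.

### A.2. Proof of Proposition 4

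Constants in this subsection depend only on $\epsilon$ and $R$. We take $c_0$, and therefore $p$, sufficiently large. Set
$$\ell=\lceil\log p\rceil,\qquad L=\lceil2M/\ell\rceil,\qquad Q=\ell L,\qquad\beta=\frac{4n}{\epsilon m},\qquad\gamma=2^{-(48R+2)/\epsilon}.$$
Then $2M\le Q\le3M$. After a translation, all arrays are supported in $G=[Q]^2$.

Divide $\mathbb T^2$ into $L^2$ half-open boxes of side $1/L$. Each contains $\ell^2$ points of the grid $Q^{-1}\mathbb Z^2$. For a union $E$ of boxes, let $|E|$ be its measure, and let $D_E=Q^2|E|$ be its number of grid points. Call $z$ *admissible* if it has the form $u+b$ in the proposition.

The proof has the following steps.

1. Admissible arrays with spectrum concentrated on $E$ lie near a few subspaces of small dimension.
2. The random samples control each such subspace on a fixed fraction of $E$.
3. A slowly growing function of $|\hat z|$ is, on average, almost constant on boxes.
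4. Steps 1 and 2 give a good-$\lambda$ inequality in the style of [3], which we integrate using step 3.

We use the standard *maximal volume principle*. Every finite family of vectors has a linearly independent subfamily that represents each member with coefficients of modulus at most one. To prove it, choose from the family a basis of its span with determinant of largest modulus, and apply Cramer's rule.

**Lemma 2.** *For each nonempty union $E$ of boxes, there is a deterministic family $\mathcal V_E$ of at most $Q^22^{D_E}$ subspaces, each of dimension at most $n+(1-\epsilon)m|E|$, with the following property. If $z$ is admissible and $|\hat z|\le\lambda$ outside $E$, then some $v\in V\in\mathcal V_E$ satisfies $\|\hat z-\hat v\|_\infty\le2Q^4\lambda$.*

*Proof.* Identify $G$ with $\mathbb Z_Q^2$. Let $\mathcal P$ be the span of the $D_E$ characters whose frequencies are the grid points in $E$. Apply the maximal volume principle to the point evaluations on $\mathcal P$. This gives a set $J\subset G$ of size $D_E$ and arrays $\varphi_i$ with $\|\varphi_i\|_\infty\le1$, such that $g=\sum_{i\in J}g(i)\varphi_i$ for all $g\in\mathcal P$.

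The space $\mathcal P$ is invariant under cyclic shifts. Hence, for every $a\in G$, the operator
$$\mathcal I_ag=\sum_{i\in J}g(i+a)\,\varphi_i(\cdot-a)$$
is the identity on $\mathcal P$. Let $\mathcal V_E$ consist of the spaces
$$\mathcal I_aU+\operatorname{span}\{\varphi_i(\cdot-a):i\in J'\},\qquad a\in G,\quad J'\subset J,\quad\#J'\le(1-\epsilon)m|E|.$$
The bounds on their number and dimension are immediate.

Let $z=u+b$. The average over $a$ of $\#\{i\in J:b(i+a)\ne0\}$ is $|E|\,\|b\|_0$. Thus, for some $a$, the array $v=\mathcal I_az$ belongs to a member of $\mathcal V_E$.

Discrete Fourier inversion gives $z=g+r$ with $g\in\mathcal P$ and $\|r\|_\infty\le\lambda$. Therefore $z-v=r-\mathcal I_ar$ has entries bounded by $(D_E+1)\lambda\le2Q^2\lambda$. Summing over $G$ proves the claim. ∎

For $f=\hat z$, let $f^*(\omega)$ be the supremum of $|f|$ over the box containing $\omega$. Put $\lambda_0=\max_\Omega|f|$ and $\Lambda=5Q^6$. The next proof uses the sample compression argument of Littlestone and Warmuth [11].

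**Lemma 3.** *With probability at least $1-1/p$, all admissible $z$ and all $\lambda>\lambda_0$ satisfy*
$$|\{|f|>\Lambda\lambda\}|\le(1-\gamma)\,|\{f^*>\lambda\}|+\gamma\beta. \tag{4}$$

*Proof.* The expected number of samples in a box is $\mu=m/L^2\ge\ell^2/(9R)$. By Chernoff's inequality, every box contains at least $(1-\epsilon/4)\mu$ samples, except with probability $L^2e^{-\epsilon^2\mu/32}\le1/(2p)$.

Fix $E$ with $|E|\ge\beta$, and fix $V\in\mathcal V_E$. Condition on the set of indices of the samples in $E$. Suppose that its size $m_E$ is at least $(1-\epsilon/4)m|E|$. Then
$$\dim V\le(1-3\epsilon/4)m|E|\le(1-\epsilon/2)m_E,\qquad m_E\ge D_E/(12R).$$
These $m_E$ samples are conditionally independent and uniform on $E$. For a subset $I$ of their indices, define
$$Z_I=\Big\{\omega\in E:\ |\hat v(\omega)|\le\sum_{i\in I}|\hat v(\omega_i)|\ \text{ for all }v\in V\Big\}.$$
By the maximal volume principle, there is an $I$ with $\#I\le\dim V$ such that $Z_I$ contains all $m_E$ samples.

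For a fixed $I$, the set $Z_I$ depends only on the samples indexed by $I$. If $\#I\le\dim V$ and $|Z_I|<\gamma|E|$, then the other samples all fall in $Z_I$ with probability at most $\gamma^{\epsilon m_E/2}$. Hence some $I$ has $|Z_I|\ge\gamma|E|$, except with probability at most
$$(2\gamma^{\epsilon/2})^{m_E}=2^{-24Rm_E}\le4^{-D_E}.$$
There are at most $L^{2t}$ unions of $t$ boxes, and each has $D_E=t\ell^2$. Summing over all $E$ and $V$ bounds the additional failure probability by
$$Q^2\sum_{t\ge1}L^{2t}2^{-t\ell^2}\le\frac1{2p}.$$

Assume that no failure occurs, and let $E=\{f^*>\lambda\}$. The set $\{|f|>\Lambda\lambda\}$ lies in $E$, so (4) is immediate if $|E|<\beta$. Otherwise, take $v\in V$ from Lemma 2 and a corresponding set $Z_I$ with $|Z_I|\ge\gamma|E|$. At each sample, $|\hat v|\le3Q^4\lambda$. On $Z_I$, therefore, $|f|\le(3m+2)Q^4\lambda\le\Lambda\lambda$. This proves (4). ∎

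Let $\alpha=\gamma^2/(6000\,\ell)$. For a parameter $\lambda_1>0$, define
$$\Phi(t)=\log\big(1+(t/\lambda_1)^\alpha\big).$$
Concavity of the logarithm gives
$$\Phi(ct)\le c^\alpha\Phi(t)\qquad(c\ge1). \tag{5}$$
The next lemma adapts the subharmonicity argument of Plancherel and Pólya [14]. Unmarked integrals are over $\mathbb T^2$.

**Lemma 4.** *For every $z$ supported in $G$ and every $\lambda_1>0$,*
$$\int\Phi(f^*)\le(1+\gamma/4)\int\Phi(|f|).$$

*Proof.* Extend $f$ to an entire function on $\mathbb C^2$. Since $\tau\mapsto\Phi(e^\tau)$ is convex and increasing, $F=\Phi(|f|)$ is plurisubharmonic. We first show that
$$\int F(\omega+\zeta)\,d\omega\le e^{2\pi\alpha Q(|\zeta_1|+|\zeta_2|)}\int F\qquad(\zeta\in\mathbb C^2). \tag{6}$$
In each variable $Z=e^{-2\pi\mathrm i\omega_i}$, the function $f$ is a polynomial $P$ of degree less than $Q$. Circular means of subharmonic functions increase with the radius. Thus the mean of $\Phi(|P|)$ on a circle of radius $\rho\le1$ is at most its mean on the unit circle. For $\rho>1$, apply the same fact to $Z^QP(1/Z)$ and use (5), which costs a factor $\rho^{\alpha Q}$. Treating the two variables in turn proves (6).

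Let $r=40/(\gamma L)$ and $r'=r+1/L$. If $\omega$ and $\omega'$ lie in the same box, then the bidisc of radius $r$ about $\omega'$ lies in the bidisc of radius $r'$ about $\omega$. Since $F\ge0$, the submean inequality gives
$$\Phi(f^*(\omega))\le(r'/r)^4\operatorname*{avg}_{|\zeta_1|,|\zeta_2|\le r'}F(\omega+\zeta).$$
Integrate over $\omega$ and apply (6). Since $Qr'\le41\ell/\gamma$, the resulting factor is at most
$$(1+\gamma/40)^4\,e^{164\pi\alpha\ell/\gamma}\le e^{\gamma/5}\le1+\gamma/4.\qquad∎$$

We also need the trigonometric Remez inequality [2, Theorem 5.1.2]. It states that if a real trigonometric polynomial $T$ of degree at most $Q$ on $\mathbb R/\mathbb Z$ satisfies $|T|\le1$ outside a set of measure at most $a$, where $0<a\le1/4$, then $\|T\|_\infty\le e^{8\pi Qa}$.

Apply it to $|f|^2$ on a line parallel to an axis. It shows that $|f|$ is at least $e^{-4\pi Qa}$ times its maximum on that line, on a set of measure at least $a$. Use this first on a horizontal line through a maximum of $|f|$, and then on the vertical lines through the resulting set. We obtain
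$$\big|\{|f|\ge e^{-8\pi Qa}\|f\|_\infty\}\big|\ge a^2. \tag{7}$$

We now complete the proof on the event of Lemma 3. Let $z\ne0$ be admissible, and normalize $\|f\|_\infty=1$. Take $a=\sqrt{8\beta}$, which is at most $1/4$ because $p\ge c_0n$. Set
$$\lambda_1=e^{-16\pi Qa},\qquad Y=\int\Phi(|f|).$$
The inequality $\log(1+t^2)\le2\log(1+t)$ gives $\Phi(1)\le2\Phi(\sqrt{\lambda_1})$. By (7),
$$Y\ge8\beta\,\Phi(\sqrt{\lambda_1})\ge4\beta\,\Phi(1)\ge1/p. \tag{8}$$

Integrate $|\{|f|>\Lambda\lambda\}|$ against $\Phi'(\lambda)\,d\lambda$ over $(0,1)$. Bound the measure by $1$ for $\lambda\le\lambda_0$, and use (4) for $\lambda>\lambda_0$. With (5), this yields
$$\Lambda^{-\alpha}Y\le\int\Phi(|f|/\Lambda)\le\Phi(\lambda_0)+(1-\gamma)\int\Phi(f^*)+\gamma\beta\,\Phi(1).$$
Since $\Lambda\le p^4$, we have $\Lambda^{-\alpha}\ge1-\gamma/4$. By Lemma 4 and (8), the last two terms sum to at most $(1-\gamma/2)Y$. Therefore
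$$\frac\gamma{4p}\le\frac\gamma4\,Y\le\Phi(\lambda_0)\le(\lambda_0/\lambda_1)^\alpha.$$
Thus $1/\lambda_0\le e^{16\pi Qa}(4p/\gamma)^{1/\alpha}$. Finally, $Qa=O(\sqrt n)$ and $1/\alpha=O(\log p)$, which proves the proposition. ∎

### A.3. Proofs of Theorems 2 and 3

In both proofs, let $U=\{T_wx:w\in\mathbb C^n\}$. This space has dimension at most $n$ and depends only on the true image. For large $c_2$ or $c_3$, the border has at most $4\sqrt{np}\le\epsilon m/2$ positions.

*Proof of Theorem 2.* Work on the event of Proposition 4, with $\epsilon/2$ in place of $\epsilon$. Given $(x',W',B')$, put
$$z=x-x',\qquad\mathcal E=\|W'\|\,\|Az\|+\|W'X'-B'\|_F.$$
Let $w_i$ be the rows of $W'$. Call $i$ *sparse* if row $i$ of $B'$ has at most $(1-\epsilon)m$ nonzero entries. Fewer than $h(k)$ indices fail to be sparse.

For sparse $i$, let $b_i$ equal row $i$ of $B'$ on the interior, and equal $T_{w_i}x'$ on the border. Then $\|b_i\|_0\le(1-\epsilon/2)m$. The residual $r_i=T_{w_i}x'-b_i$ has at most $p$ nonzero entries, and $\|r_i\|\le\|W'X'-B'\|_F$.

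Proposition 4 applies to the array
$$z_i=T_{w_i}x-b_i=T_{w_i}z+r_i.$$
On $\Omega$, we have $|\hat z_i|\le|H_{w_i}|\,|\hat z|+|\hat r_i|\le\sqrt{np}\,\mathcal E$. Hence $\|z_i\|\le\|\hat z_i\|_\infty\le\Gamma_0\sqrt{np}\,\mathcal E$, and so
$$\|T_{w_i}z\|\le2\Gamma_0\sqrt{np}\,\mathcal E\qquad\text{for every sparse }i.$$

The rows $w_i$ with sparse $i$ span a space of codimension less than $h(k)$. The filters supported on $\{a_1+a_2<k\}$ form a space of dimension $h(k)$. The two spaces therefore share a unit vector $v=\sum_id_iw_i$. Its coefficients satisfy $\sum_i|d_i|\le\sqrt n\,\|W'^{-1}\|$, so
$$\|T_vz\|\le2n\sqrt p\,\Gamma_0\|W'^{-1}\|\,\mathcal E.$$
Proposition 2 now gives (3), after enlarging $c_2$. ∎

*Proof of Theorem 3.* Let $w_i$ be the rows of the given unitary $W$. Set $\rho=\epsilon/(8Rnq)$ and $\tau=q^{-1}(\rho/3)^{2q}$. By Proposition 3, the set
$$\mathcal B=\{\omega:\ \min_i|H_{w_i}(\omega)|<\tau\}$$
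has measure at most $\epsilon/(4R)$. By averaging, some translate $\mathcal G$ of the $M\times M$ Cartesian grid has at most $\lfloor\epsilon m/4\rfloor$ points in $\mathcal B$. Sample these points, together with $m'=m-\lfloor\epsilon m/4\rfloor$ independent uniform points.

Let the decoder minimize $\|Ax'-y\|$ over the compact set $\Sigma_s(W)$. For $x\in\Sigma_s(W)$, the error $z=x-x'$ then satisfies $\|Az\|\le2\|\eta\|$.

Some row $i$ of $WX'$ has at most $s/n\le(1-\epsilon)m$ nonzero entries. Including the border, $\|T_{w_i}x'\|_0\le(1-\epsilon/2)m\le(1-\epsilon/4)m'$. Apply Proposition 4 to the $m'$ uniform points, with parameters $\epsilon/4$ and $2R$. On its event,
$$\|H_{w_i}\hat z\|_\infty\le\Gamma_0\sqrt{np}\,\|Az\|.$$
Each point of $\mathcal G$ is either sampled or has $|H_{w_i}|\ge\tau$. In both cases, $|\hat z|\le\tau^{-1}\Gamma_0\sqrt{np}\,\|Az\|$ at that point. Parseval's identity on $\mathcal G$ gives the same bound for $\|z\|$. Since $\log(1/\tau)=O(\sqrt n\log(2n))$, the theorem follows. ∎

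### A.4. Proofs of Corollaries 1 and 2

For Corollary 1, the triple $(x,W,WX)$ is feasible in (P2) and has objective value $\nu\|\eta\|^2$. A global minimizer therefore satisfies $\|A(x'-x)\|\le2\|\eta\|$ and $\|W'X'-B'\|_F\le\sqrt\nu\,\|\eta\|$. Substitute these bounds into (3). ∎

For Corollary 2, note that $s/(nm)\to\sigma R$. Fix $d\in(0,1)$ and take $k=\lceil2dq\rceil$. Then $h(k)/n$ tends to $2d^2$ if $d\le1/2$, and to $1-2(1-d)^2$ otherwise. This limit is $\psi^{-1}(d)$, which is strictly increasing in $d$.

If $d<\psi(\sigma R)$, then Theorem 1 applies for a small fixed $\epsilon$ and all large $p$. It gives
$$\log\kappa_{\rm late}\ge(d-o(1))\sqrt n\log p.$$
If $d>\psi(\sigma R)$, then Corollary 1 applies in the same way. It gives
$$\log\kappa_{\rm blind}\le d\sqrt n\log p+O\big(\sqrt n\log(2n)+\log^2p\big).$$
The error term is $o(\sqrt n\log p)$ by the assumptions on $n$. Letting $d\to\psi(\sigma R)$ from both sides proves the first two formulas. The third follows from Theorem 3. ∎
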